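# Local estimation in functional linear quantile regression with a Gaussian predictor and a rough conditional density

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately a linear functional of the slope, such as a point value or a regional average, can be estimated in functional linear quantile regression on a two-dimensional domain. The model has no intercept, the predictor is a centered Gaussian field whose covariance generates a Sobolev space of order $s>1$, and the slope has integer Sobolev order $r\ge2$. Near the quantile, the conditional density is bounded below and Hölder of order $\gamma\in[0,1]$, with an envelope of bounded fourth moment. The case $\gamma=0$ allows jumps. We prove that the minimax rate for every continuous linear functional is its modulus of continuity at $n^{-1/2}+\varrho_n^{1+\gamma}$, where $\varrho_n=n^{-(r+s)/(2r+2s+1)}$ is the rate of signal detection. In particular, smooth functionals are root-$n$ estimable if and only if $\gamma\ge1/(2r+2s)$. We also find the minimax rate in the supremum norm. Given the other constants of the model, our estimator yields honest confidence intervals and bands whose widths adapt to $\gamma$. The main tool is a dimension-free inversion formula for the quantile score.

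*Keywords:* Adaptive confidence band; Bahadur representation; functional linear regression; linear functional; quantile regression; rate of convergence

## 1. Introduction

Functional linear quantile regression describes a conditional quantile of a scalar response by integrating a random function against an unknown slope (Kato, 2012). Zhang et al. (2024) developed the model for predictors on a two-dimensional domain. Suppose that the slope has Sobolev order $r$ and the covariance kernel generates a Sobolev space of order $s$, and put $\kappa=r+s$. They obtained the minimax rate $n^{-\kappa/(2\kappa+2)}$ in the prediction norm, as in mean regression. They require only that the conditional distribution function not be flat at the quantile, and assume no continuity of a density.

In imaging applications, including their study of the hippocampus, the fitted surface is read locally. One wants its value at a location, its average over a region, or a band around it. In mean regression, the optimal error for a linear functional $\ell$ has the form $\omega_\ell(n^{-1/2})$ (Cai and Hall, 2006; Johannes and Schenk, 2013), where $\omega_\ell$ is a modulus of continuity (Donoho, 1994). It is natural to ask whether quantile regression matches mean regression for these quantities too.

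In this article, we show that in general it does not, and we find the exact loss. We take a centered Gaussian predictor, a zero intercept, an integer $r\ge2$ and $s>1$. Near the quantile, the conditional density is bounded below and $\gamma$-Hölder, with an envelope of bounded fourth moment. It may otherwise depend arbitrarily on the predictor. The minimax rate is then

$$\omega_\ell\big(n^{-1/2}+\varrho_n^{1+\gamma}\big),\qquad \varrho_n=n^{-\kappa/(2\kappa+1)}.$$

Here $\varrho_n$ is the separation rate for detecting a signal in an ellipsoid with semi-axes $j^{-\kappa/2}$ (Ingster and Suslina, 2003; see Hilgert, Mas and Verzelen, 2013, for functional regression). Thus, without continuity of the density, one smooth average of the slope can be estimated at the nonparametric testing rate and no faster. The rate at an interior point and in the supremum norm is then $n^{-(r-1)/(2\kappa+1)}$. This lies strictly between the pointwise rate $n^{-(r-1)/(2\kappa)}$ of mean regression and the rate $n^{-(r-1)/(2\kappa+2)}$ obtained by interpolating prediction bounds. Our estimator uses neither $\gamma$ nor the covariance kernel.

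The main difficulty is the upper bound. Linearizing the score at a prediction-optimal pilot leaves a remainder of order $n^{-\kappa(1+\gamma)/(2\kappa+2)}$, which is negligible only if $\gamma>1/\kappa$. For a general $C^{1+\gamma}$ functional of a Gaussian mean, the analogous term is unavoidable (Koltchinskii and Zhilova, 2021). We show that the quantile score has more structure. Its inverse is determined by a known function of the residual score and of the length of that residual, up to an error bounded by one quadratic form of small Frobenius norm. A stochastic iteration makes this form small, and the length can be estimated at the testing rate. This halves the smoothness threshold to $1/(2\kappa)$.

Several earlier works are close to ours. Sang, Shang and Du (2022) derived a Bahadur representation and confidence bands on an interval, assuming a differentiable conditional density. Knight (1998) treated discontinuous densities in fixed dimension, where a jump changes the limit law but not the rate. Bai et al. (2021) showed that high-dimensional estimation error biases the coverage of fitted quantiles. The view of such error as Gaussian noise appears in El Karoui et al. (2013) and is related to Diaconis and Freedman (1984). It leads us to a form of convolution smoothing (Fernandes, Guerre and Horta, 2021) in which the bandwidth estimates the size of the error. Our iteration was suggested by the potential arguments of Eldan (2020) and Hébert-Johnson et al. (2018), and the length is estimated as in Robins and van der Vaart (2006). The lower bound uses Ingster's mixture method, which Robins et al. (2009) developed for semiparametric problems.

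Section 2 gives the model and the estimator. Section 3 establishes the inversion formula and then states and proves the rates. Section 4 discusses the limits of the results.

## 2. Functional linear quantile regression with a rough density

Let $\mathcal T\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal L_2(\mathcal T)$. Fix $\tau\in(0,1)$. We observe $n$ independent copies of $(X,Y)$, where

$$Y=\langle X,\beta_0\rangle+W,\qquad P(W\le0\mid X)=\tau. \tag{1}$$

Let $C$ be the covariance kernel of $X$, and put $\|\beta\|_C^2=E\langle X,\beta\rangle^2$.

### 2.1. The model class

**Assumption 1.** The field $X$ is centered and Gaussian. The reproducing kernel Hilbert space $\mathcal H_C$ equals $\mathcal W_2^s(\mathcal T)$ for some $s>1$, and the two norms agree within a factor $C_0$.

**Assumption 2.** $\|\beta_0\|_{\mathcal H}\le B$, where $\mathcal H=\mathcal W_2^r(\mathcal T)$ and $r\ge2$ is an integer.

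**Assumption 3.** On $[-C_2,C_2]$, the law of $W$ given $X$ has a density satisfying

$$C_1\le f(w|X)\le L(X),\qquad |f(w|X)-f(w'|X)|\le L(X)|w-w'|^\gamma,$$

for some function $L$ with $EL(X)^4\le C_3^4$.

Assumption 1 covers Matérn fields, and the orders $r$ in Assumption 2 are those of the thin-plate penalties used by Zhang et al. (2024). Note that $\kappa=r+s>3$. To exclude degenerate classes, we suppose throughout that $0<C_1<C_3$ and $0<C_1C_2<\min(\tau,1-\tau)$.

Let $\mathcal P_\gamma$ be the set of laws satisfying (1) and Assumptions 1–3. These sets decrease as $\gamma\in[0,1]$ increases, and $\mathcal P_0$ imposes no continuity on the density. Constants in $\lesssim$ and $\asymp$ depend only on $\mathcal T,\tau,r,s,B,C_0,\dots,C_3$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

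Put $\|\beta\|_{-s}=\sup\{\langle\beta,g\rangle:\|g\|_{\mathcal W_2^s}\le1\}$. The same supremum over the unit ball of $\mathcal H_C$ equals $\|\beta\|_C$, so $\|\beta\|_C\asymp\|\beta\|_{-s}$. For a nonzero continuous linear functional $\ell$ on $\mathcal H$, define

$$\omega_\ell(\varepsilon)=\sup\{|\ell(\beta)|:\|\beta\|_{\mathcal H}\le1,\ \|\beta\|_{-s}\le\varepsilon\}.$$

This function is nondecreasing, and $\omega_\ell(c\varepsilon)\le c\,\omega_\ell(\varepsilon)$ for $c\ge1$.

By compactness, $\mathcal H$ has an orthogonal basis $(e_j)$ that is orthonormal for $\|\cdot\|_{-s}$, with $\|e_j\|_{\mathcal H}$ nondecreasing. This is the diagonalization of two quadratic forms used by Yuan and Cai (2010), and here it does not involve $C$. Let $\Pi_d$ be the coordinate projection onto $V_d=\operatorname{span}(e_1,\dots,e_d)$.

### 2.2. The score map and an approximate inverse

Let $x\sim N(0,I_p)$ and $Z\sim N(0,1)$ be independent. Let $\mathcal F_\gamma$ consist of the Borel functions $f$ on $\mathbb R^p\times\mathbb R$ such that

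$$C_1\le f(x,y)\le L(x),\qquad |f(x,y)-f(x,y')|\le L(x)|y-y'|^\gamma,$$

for some $L$ with $EL(x)^4\le C_3^4$. For such an $f$, set

$$\varphi(x,y)=\int_0^yf(x,v)\,dv,\qquad M(b)=M_f(b)=E\{x\varphi(x,b^\top x)\}.$$

The map $M$ is Lipschitz and strongly monotone with constant $C_1$. It is therefore a bijection with a Lipschitz inverse. For the same reason, the equations

$$E\{x\varphi(x,m^\top x+hZ)\}=u,\qquad E\{Z\varphi(x,m^\top x+hZ)\}=q \tag{2}$$

have a unique solution $m=m(u,q)$, $h=h(u,q)$, which is Lipschitz in $(u,q)$. These equations replace an unknown error in $b$ by an artificial covariate $Z$ with coefficient $h$.

For $\sigma>0$, with $f$ standing for $f(x,m^\top x+\sigma Z)$, define the following functions of $(m,\sigma)$:

$$a_0=Ef,\quad a_2=E(Z^2f),\quad k=E(xZf),\quad J=E(xx^\top f),\quad K=J-a_0I.$$

When no arguments are shown, they are evaluated at the solution $(m,h)$ of (2), with $q>0$. Gaussian integration by parts gives $q=a_0h$, so $h\asymp q$. The matrix $G=J-kk^\top/a_2$ is a Schur complement of a matrix bounded below by $C_1I$, and hence $G\succeq C_1I$. Our approximation to $M^{-1}(u+\theta)$, intended for $|\theta|\approx q$, is

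$$\Phi_{u,q}(\theta)=m+\Big(1-\frac{k^\top G^{-1}\theta}{a_2h}\Big)G^{-1}\theta. \tag{3}$$

### 2.3. The estimator

Define

$$p_0=\lceil n^{1/(\kappa+1)}\rceil,\qquad p_1=\lceil n^{2/(2\kappa+1)}\rceil,\qquad p=\lceil n^{2/(\kappa+3)}\rceil,$$

$$\delta_n=n^{-\kappa/(2\kappa+2)}\log n,\qquad \iota_n=n^{-1/2}/\log n.$$

Split the sample into six blocks of size $N=\lfloor n/6\rfloor$, and let $\mathbb P_j$ denote the average over block $j$.

*Step 1 (pilot).* Let $\hat\beta$ minimize $|\mathbb P_1[z\{\tau-I(Y\le\langle X,\beta\rangle)\}]|$ over $\beta\in V_{p_0}$, where $z=(\langle X,e_j\rangle)_{j\le p_0}$. Apply the Gram–Schmidt process to $e_1,\dots,e_p$ in the inner product $\mathbb P_1\langle X,\cdot\rangle\langle X,\cdot\rangle$, obtaining $\tilde e_1,\dots,\tilde e_p$. Put

$$[b]=\sum_{j\le p}b_j\tilde e_j,\qquad \mathbf x=(\langle X,\tilde e_j\rangle)_{j\le p},\qquad g=\mathbf x\{\tau-I(Y\le\langle X,\hat\beta\rangle)\}.$$

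*Step 2 (score map).* Let

$$M_n(b)=\mathbb P_2\big[\mathbf x\{I(Y\le\langle X,\hat\beta\rangle+b^\top\mathbf x)-I(Y\le\langle X,\hat\beta\rangle)\}\big].$$

Let $\hat\gamma$ be the largest multiple of $1/\lceil\log n\rceil$ in $[0,1]$ for which some $\hat f\in\mathcal F_{\hat\gamma}$ satisfies

$$\sup_{|b|\le\delta_n}|M_{\hat f}(b)-M_n(b)|<\iota_n. \tag{4}$$

For measurability, choose $\hat f$ from a fixed countable family whose maps are dense in this uniform distance. If (4) has no solution, take $\hat\gamma=0$ and $\hat f\equiv C_1$. The objects of Section 2.2 are now computed from $\hat f$.

*Step 3 (centering).* Let $A(\cdot)$ be the matrix function that Theorem 3.4 below associates with $\hat f$ and $\hat\gamma$. Using the values $g_1,\dots,g_N$ from block 3, set $u_0=0$ and

$$u_i=u_{i-1}+\delta_nN^{-1/2}A(u_{i-1})(g_i-u_{i-1}). \tag{5}$$

Draw $u$ uniformly from $u_0,\dots,u_{N-1}$.

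*Step 4 (length).* Let $Q$ be the orthogonal projection onto the span of the first $p_1$ coordinate vectors and the vectors $m(u,j\varrho_n)$, $1\le j\le p_1$. Let $q^2$ be the point of $[\varrho_n^2,1]$ nearest to $(\mathbb P_4g-u)^\top Q(\mathbb P_5g-u)$.

*Step 5 (inversion).* Set

$$\tilde\beta=\hat\beta+[\Phi_{u,q}(\mathbb P_6g-u)],\qquad \tilde\beta_\varepsilon=\Pi_{\lceil\varepsilon^{-2/\kappa}\rceil}\tilde\beta .$$

The truncation parameter $\varepsilon$ is specified in Theorem 3.7.

## 3. Theoretical properties

Section 3.1 collects facts about the function spaces. Sections 3.2 and 3.3 are deterministic, and their constants depend only on $C_1$ and $C_3$, not on $p$ or $\gamma$. Section 3.4 states the rates, and Section 3.5 proves them. Throughout, $n$ is sufficiently large.

### 3.1. Covariance function and slope function

**Lemma 3.1.** *Under Assumptions 1 and 2, the following hold.*

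(i) *For $\beta\in\mathcal H$, $\|\beta-\Pi_d\beta\|_C\lesssim d^{-\kappa/2}\|\beta\|_{\mathcal H}$ and $\|\Pi_d\beta\|_{\mathcal H}\lesssim d^{\kappa/2}\|\beta\|_C$.*

(ii) *If $\|\beta\|_{\mathcal H}\le1$ and $\|\beta\|_C\le\varepsilon\le1$, then $\|\beta\|_\infty\lesssim\varepsilon^{(r-1)/\kappa}$.*

(iii) *Every disc of radius $h\le1$ in $\mathcal T$ supports a function $\beta$ with $\|\beta\|_{\mathcal H}\lesssim1$, $\|\beta\|_C\lesssim h^\kappa$, and value $h^{r-1}$ at the center.*

**Proof.** For (i), it suffices to show that $\|e_j\|_{\mathcal H}\asymp j^{\kappa/2}$. The numbers $1/\|e_j\|_{\mathcal H}$ are the singular values of the composition $\mathcal H\to\mathcal L_2\to(\mathcal W_2^s)^*$. Extension to a torus shows that the two factors have singular values $O(j^{-r/2})$ and $O(j^{-s/2})$, which gives one inequality. For the other, take the span of $j$ disjoint translates of a smooth bump of width $h\asymp j^{-1/2}$. On this space, $\|\beta\|_{\mathcal W_2^v}\lesssim h^{-v}\|\beta\|_{\mathcal L_2}$ for $v=r,s$. Hence $\|\beta\|_{-s}\ge\|\beta\|_{\mathcal L_2}^2/\|\beta\|_{\mathcal W_2^s}\gtrsim h^\kappa\|\beta\|_{\mathcal H}$, and the min-max principle applies.

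For (ii), each $t\in\mathcal T$ is the vertex of a cone of fixed shape inside $\mathcal T$. Choose a smooth kernel, compactly supported inside the cone, that reproduces the value at the vertex of all polynomials of degree less than $r$. Rescale it by $h\le1$, so that its $\mathcal W_2^s$ norm is $O(h^{-1-s})$. The Sobolev embedding and the Bramble–Hilbert lemma on the rescaled cone give

$$|\beta(t)|\lesssim h^{r-1}\|\beta\|_{\mathcal H}+h^{-1-s}\|\beta\|_{-s}.$$

Now take $h=\varepsilon^{1/\kappa}$.

For (iii), use $h^{r-1}\psi((\cdot-t)/h)$, where $\psi$ is smooth, is supported in the unit disc, has $\psi(0)=1$, and has vanishing moments up to order $\lceil s\rceil$. The Fourier transform shows that its norm in $\mathcal W_2^{-s}(\mathbb R^2)$ is $O(h^\kappa)$. By Sobolev extension, this bounds $\|\cdot\|_{-s}$ up to a constant. □

It follows that $\omega_\ell(\varepsilon)$ has order $\varepsilon^{(r-1)/\kappa}$ for evaluation at a fixed interior point. For a fixed *smooth functional*, meaning $\ell=\langle\psi,\cdot\rangle$ with $0\ne\psi\in\mathcal W_2^s(\mathcal T)$, it has order $\varepsilon$.

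### 3.2. A Gaussian expansion of the score map

Write a nonzero vector as $\Delta=\sigma\nu$, with $\sigma=|\Delta|$. For a function $\chi(x,y)$, define

$$\mathcal R(\chi,\Delta)=E\{x\chi(x,\Delta^\top x)\}-E\big[\{x+Zxx^\top\nu+(Z^2-1)\nu\nu^\top x\}\chi(x,\sigma Z)\big].$$

This expression is linear in $\chi$ and vanishes when $\chi$ is affine in $y$. Testing against unit vectors gives

$$|\mathcal R(\chi,\Delta)|\lesssim\|\chi(x,\Delta^\top x)\|_2+\|\chi(x,\sigma Z)\|_2. \tag{6}$$

**Lemma 3.2.** *For every $w$ with $\|w(x)\|_2<\infty$, there is a matrix $A_w\succeq0$ with $\|A_w\|_F\lesssim\|w\|_2$ such that*

$$|\mathcal R(w(x)\psi(y),\sigma\nu)|\le\|\psi\|_\infty\,\nu^\top A_w\nu$$

*for all bounded measurable $\psi$, all $\sigma>0$ and all unit vectors $\nu$.*

**Proof.** Let $w^{(j)}$ be the component of $w$ of Hermite degree $j$. Define a bilinear map with values in $L^2$ by

$$\mathcal B(v,v')=\sum_{j\ge2}\{j(j-1)\}^{-1/2}\partial_v\partial_{v'}w^{(j)}.$$

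Its values $\mathcal B_{il}$ at pairs of coordinate vectors satisfy $\sum_{i,l}\|\mathcal B_{il}\|_2^2\le\|w\|_2^2$.

Rotate so that $\nu$ is the first coordinate vector, and expand $w=\sum_\alpha w_\alpha H_\alpha$ in normalized Hermite polynomials. If $|\alpha|-\alpha_1\ge2$, both expectations in $\mathcal R(H_\alpha\psi,\sigma\nu)$ vanish. For the polynomials $1$, $x_1$, $x_i$ and $x_1x_i$ with $i>1$, direct substitution shows that the two expectations are equal. Thus only indices with $\alpha_1\ge2$ and $|\alpha|\le\alpha_1+1$ contribute. Each of these has weight at least $1/3$ in

$$\|\mathcal B(\nu,\nu)\|_2^2=\sum_{|\alpha|\ge2}\frac{\alpha_1(\alpha_1-1)}{|\alpha|(|\alpha|-1)}w_\alpha^2.$$

By (6), $|\mathcal R(w\psi,\sigma\nu)|\lesssim\|\psi\|_\infty\|\mathcal B(\nu,\nu)\|_2$.

We finish with a domination argument of Pietsch type. Let $\pi$ be a probability measure on the unit sphere and let $\Sigma=\int\nu\nu^\top d\pi$. Put $T(\nu)=\mathcal B(\nu,\nu)/\|\mathcal B(\nu,\nu)\|_2$, with $0/0=0$. By the Cauchy–Schwarz inequality,

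$$\begin{aligned}\int\|\mathcal B(\nu,\nu)\|_2\,d\pi&=\sum_{i,l}E\Big\{\mathcal B_{il}\int\nu_i\nu_lT(\nu)\,d\pi\Big\}\\&\le\|w\|_2\Big[\iint(\nu^\top\nu')^2E\{T(\nu)T(\nu')\}\,d\pi\,d\pi\Big]^{1/2}\le\|w\|_2\|\Sigma\|_F.\end{aligned}$$

The last quantity equals $\int\nu^\top A\nu\,d\pi$ for $A=\|w\|_2\Sigma/\|\Sigma\|_F$. Apply the minimax theorem to $\int\{\nu^\top A\nu-\|\mathcal B(\nu,\nu)\|_2\}d\pi$, with $A$ ranging over the compact convex set $\{A\succeq0:\|A\|_F\le\|w\|_2\}$. It yields one $A$ for which $\|\mathcal B(\nu,\nu)\|_2\le\nu^\top A\nu$ for every $\nu$. □

Now fix $f\in\mathcal F_\gamma$. Put $\mu(m,\sigma)=E\{x\varphi(x,m^\top x+\sigma Z)\}$ and $R(m,\Delta)=\mathcal R(\varphi(x,m^\top x+y),\Delta)$. Integration by parts in $Z$ turns the definition of $\mathcal R$ into

$$M(m+\Delta)=\mu(m,\sigma)+J(m,\sigma)\Delta+\{k(m,\sigma)^\top\Delta\}\nu+R(m,\Delta). \tag{7}$$

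We also have $\partial_\sigma\mu=k$ and $a_2=a_0+\sigma\partial_\sigma a_0$.

The coefficients in (7) are smooth. Indeed, let $f_\sigma(x,y)=E_Zf(x,y+\sigma Z)$. Derivatives of the Gaussian kernel integrate to zero, so each derivative of $f_\sigma$ of order $i\ge1$ in $(y,\sigma)$ is $O(L(x)\sigma^{\gamma-i})$. Moreover, $k(m,\sigma)=\sigma E\{x\,\partial_yf_\sigma(x,m^\top x)\}$. Bessel's inequality gives $|E(xw)|\le\|w\|_2$ and $\|E\{(xx^\top-I)w\}\|_F\le\sqrt2\|w\|_2$. Consequently, at every $(m,\sigma)$,

$$\|K\|_F\lesssim1,\qquad |k|\lesssim\sigma^\gamma,\qquad |\partial^ia_0|+|\partial^ik|+\|\partial^iK\|_F\lesssim\sigma^{\gamma-i}\quad(i=1,2), \tag{8}$$

where $\partial^i$ is any $i$th derivative along unit directions in $(m,\sigma)$.

The next lemma controls the remainder in (7) by one matrix, simultaneously for all $q$.

**Lemma 3.3.** *There is a Borel map $u\mapsto A_0=A_0(u)\succeq0$, with $\|A_0\|_F\lesssim(\log n)^4$, such that for all $q\in[n^{-1/2},1]$ and $h/2\le|\Delta|\le2h$,*

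$$|R(m,\Delta)|\le q^{\gamma-1}(\Delta^\top A_0\Delta+n^{-1}), \tag{9}$$

$$\pm K\preceq A_0,\qquad TT^\top\preceq A_0\quad\text{for }T\in\{K,\ q^{-\gamma}k,\ q^{1-\gamma}\partial_\sigma K,\ q^{1-\gamma}\partial_\sigma k\}. \tag{10}$$

**Proof.** Fix $u$ and write $m_q=m(u,q)$. We construct a matrix for each of the $O(\log n)$ dyadic ranges $q\in[S,2S]$, and then add these matrices.

For $q=S(1+\lambda)$ with $\lambda\in[0,1]$, put $D_\lambda=(m_q-m_S)^\top x/S$ and

$$\chi(x;\lambda,y)=S^{-1-\gamma}\int_0^{S(D_\lambda+y)}\{f(x,m_S^\top x+v)-f(x,m_S^\top x)\}\,dv.$$

The function $\varphi(x,m_q^\top x+Sy)-S^{1+\gamma}\chi(x;\lambda,y)$ is affine in $y$. Hence

$$R(m_q,\Delta)=S^{1+\gamma}\mathcal R(\chi(\cdot\,;\lambda,\cdot),\Delta/S). \tag{11}$$

The variables $D_\lambda$ are Gaussian, with $D_0=0$ and $\|D_\lambda-D_{\lambda'}\|_2\lesssim|\lambda-\lambda'|$. Also, $|\chi|\le L(x)|D_\lambda+y|^{1+\gamma}$, and

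$$|\chi(x;\lambda,y)-\chi(x;\lambda',y')|\le L(x)(1+|D_\lambda+y|+|D_{\lambda'}+y'|)(|D_\lambda-D_{\lambda'}|+|y-y'|).$$

Let $l=\log n$. Restrict $\chi$ to $[0,1]\times[-l,l]$, and extend it by reflection to a function $\tilde\chi$ with periods $2$ and $4l$. For any random $y$ and any fixed $\lambda,\lambda',y'$, Hölder's inequality gives

$$\|\tilde\chi(x;\lambda,y)\|_2\lesssim l^2,\qquad \|\tilde\chi(x;\lambda,y)-\tilde\chi(x;\lambda-\lambda',y-y')\|_2\lesssim l(|\lambda'|+|y'|). \tag{12}$$

Expand $\tilde\chi$ in a real Fourier series in $(\lambda,y/l)$, with coefficients $w_j(x)$, $j\in\mathbb Z^2$. Parseval's identity and (12) give $\sum_j(1+|j|^2)\|w_j\|_2^2\lesssim l^4$. By the Cauchy–Schwarz inequality,

$$\sum_{|j|_\infty\le n^2}\|w_j\|_2\lesssim l^{5/2}.$$

Replace $\chi$ in (11) by the product Fejér mean of $\tilde\chi$ of order $n^2$. The two values of $y$ that occur in (6) are Gaussian with bounded variance. At these values, $\|\chi-\tilde\chi\|_2=o(1/n)$ by the Gaussian tail bound. By (12), the Fejér mean is within $O(l^3/n^2)$ of $\tilde\chi$ in $L^2$. Applying Lemma 3.2 to each Fourier term, we obtain

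$$|R(m_q,\Delta)|\lesssim S^{1+\gamma}\Big\{\nu^\top\Big(\sum_{|j|_\infty\le n^2}A_{w_j}\Big)\nu+o(1/n)\Big\}.$$

Since $|\Delta|\asymp S\asymp q\le1$, this proves (9) on the given range, with a matrix of Frobenius norm $O(l^{5/2})$.

Let $H(q)$ be any of the symmetric matrices to be dominated in (10). By (8), $\|H\|_F\lesssim1$, and $H$ is Lipschitz on $[S,2S]$ with constant $O(1/S)$. Therefore $H(q)\preceq|H(S)|+\int_S^{2S}|H'(v)|\,dv$, where $|\cdot|$ here denotes the matrix absolute value. The right side has Frobenius norm $O(1)$, which proves (10).

Finally, the matrices satisfying (9) and (10) form a nonempty convex set, and its graph in $u$ is closed. Let $A_0(u)$ be its unique element of least Frobenius norm. The least norm is lower semicontinuous in $u$, so this map has a Borel graph and is Borel. □

### 3.3. Inversion of the score map

**Theorem 3.4.** *For every $f\in\mathcal F_\gamma$, there is a Borel map $u\mapsto A(u)\succeq0$, with $\|A(u)\|_F\le1$, that has the following property. Let $u,\theta\in\mathbb R^p$ and $q\in[n^{-1/2},1]$, and put*

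$$\eta^2=(\log n)^8\{\theta^\top A(u)\theta+n^{-1}\}.$$

*Then*

$$|M^{-1}(u+\theta)-\Phi_{u,q}(\theta)|\lesssim q^{\gamma-1}\big(\big||\theta|^2-q^2\big|+\eta^2\big). \tag{13}$$

*If $|\theta|=q$, then also*

$$|\theta-a_0\{M^{-1}(u+\theta)-m\}|\lesssim\eta. \tag{14}$$

**Proof.** Take $A=A_0/\max(1,\|A_0\|_F)$, and write $F(\theta)=M^{-1}(u+\theta)-\Phi_{u,q}(\theta)$.

*A crude bound.* By (8), $|M(m)-u|=|\mu(m,0)-\mu(m,h)|\lesssim q^{1+\gamma}$. Thus $|F(0)|\lesssim q^{1+\gamma}$.

Suppose that $|\theta|,|\theta'|\le\bar q$, where $\bar q\ge q$. The points $b=M^{-1}(u+\theta)$ and $b'=M^{-1}(u+\theta')$ lie within $O(\bar q)$ of $m$. We have $\theta-\theta'=\bar J(b-b')$, where

$$\bar J=\int_0^1E\big\{xx^\top f\big(x,(vb+(1-v)b')^\top x\big)\big\}\,dv\succeq C_1I.$$

The Hölder condition and (8) give $\|\bar J-G\|\lesssim\bar q^{\,\gamma}\le q^{\gamma-1}\bar q$. The quadratic term in (3) also has Lipschitz constant $O(q^{\gamma-1}\bar q)$ on this ball. Hence

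$$|F(\theta)-F(\theta')|\lesssim q^{\gamma-1}\bar q\,|\theta-\theta'|,\qquad |F(\theta)|\lesssim q^{\gamma-1}(q^2+|\theta|^2). \tag{15}$$

The second bound proves (13) when $|\theta|\notin[q/2,2q]$. Otherwise, the first bound lets us replace $\theta$ by $q\theta/|\theta|$. So assume that $|\theta|=q$. We may also assume that $\eta\le cq$ for a small constant $c$, since in the opposite case both claims follow from (15) and $|b-m|\lesssim q$.

*First order.* Put $\Delta=M^{-1}(u+\theta)-m$, $\Delta_0=\theta/a_0$ and $\eta_0^2=\theta^\top A_0\theta+n^{-1}$. Then $|\Delta_0|=h$ and $(1+\|A_0\|)\eta_0^2\lesssim\eta^2$. By (7), (9) and (10),

$$|M(m+\Delta_0)-u-\theta|\le|K\Delta_0|+|k^\top\Delta_0|+|R(m,\Delta_0)|\lesssim\eta_0.$$

Thus $|\Delta-\Delta_0|\lesssim\eta_0$, which proves (14). Writing $\Delta=\sigma\nu$, we also obtain

$$|\sigma-h|\lesssim\eta,\qquad |\nu-\theta/q|\lesssim\eta/q,\qquad \Delta^\top A_0\Delta\lesssim\eta^2.$$

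In particular, $\sigma\in[h/2,2h]$. By (10),

$$|K\Delta|\lesssim\eta,\quad |\Delta^\top K\Delta|\lesssim\eta^2,\quad |k^\top\Delta|\lesssim q^\gamma\eta,\quad |(\partial_\sigma K)\Delta|+|(\partial_\sigma k)^\top\Delta|\lesssim q^{\gamma-1}\eta. \tag{16}$$

*Second order.* Let $e=q^{\gamma-1}\eta^2$. Expand the coefficients of (7) in $\sigma$ around $h$. By (8) and (16),

$$\begin{aligned}\mu(m,\sigma)&=u+(\sigma-h)k+O(e),\\ J(m,\sigma)\Delta&=J\Delta+(a_2-a_0)(\sigma-h)\nu+O(e),\\ k(m,\sigma)^\top\Delta&=k^\top\Delta+O(e).\end{aligned}$$

Together with (9), these give

$$\theta=J\Delta+(\sigma-h)k+\{k^\top\Delta+(a_2-a_0)(\sigma-h)\}\nu+O(e). \tag{17}$$

Take the inner product with $\nu$. The left side becomes $q(1-|\nu-\theta/q|^2/2)=q+O(\eta^2/q)$. By (16), the right side becomes $q+a_2(\sigma-h)+k^\top\Delta+O(\eta^2/q)$. Therefore

$$\sigma-h=-k^\top\Delta/a_2+O(\eta^2/q).$$

Substitute this in (17), using $|k|+|a_2-a_0|\lesssim q^\gamma$. The result is

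$$\theta=G\Delta+(a_0/a_2)(k^\top\Delta)\nu+O(e).$$

By (16), $G\Delta=q\nu+O(\eta)$. With $v=k^\top\Delta/(a_2h)=O(q^{\gamma-1}\eta)$, it follows that

$$G^{-1}\theta=(1+v)\Delta+O(e),\qquad \frac{k^\top G^{-1}\theta}{a_2h}=v+v^2+O(e/q).$$

Since $|v|\lesssim1$ and $qv^2\lesssim e$, formula (3) gives $\Phi_{u,q}(\theta)=m+\Delta+O(e)$. This is (13). □

### 3.4. Rates of convergence

Define

$$\varepsilon_n(\gamma)=n^{-1/2}+\varrho_n^{1+\gamma},\qquad \varepsilon_n^*(\gamma)=(\log n/n)^{1/2}+\varrho_n^{1+\gamma}.$$

**Theorem 3.5.** *There is $c>0$ such that, for every $\gamma\in[0,1]$ and every nonzero continuous linear functional $\ell$ on $\mathcal H$,*

$$\liminf_{n\to\infty}\inf_{\check\ell}\sup_{P\in\mathcal P_\gamma}P\big\{|\check\ell-\ell(\beta_0)|\ge c\,\omega_\ell(\varepsilon_n(\gamma))\big\}\ge\tfrac13,$$

$$\liminf_{n\to\infty}\inf_{\check\beta}\sup_{P\in\mathcal P_\gamma}P\big\{\|\check\beta-\beta_0\|_\infty\ge c\,\varepsilon_n^*(\gamma)^{(r-1)/\kappa}\big\}\ge\tfrac13.$$

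*The infima are over all estimators. Both bounds remain true when $C$ is any fixed, known kernel satisfying Assumption 1.*

The matching upper bounds come from a Bahadur representation. Let $U$ be the mean of $g$ given block 1.

**Theorem 3.6.** *Uniformly over $\mathcal P_0$,*

$$\tilde\beta-\beta_0=c_n[\xi]+R_n,\qquad \xi=G^{-1}(\mathbb P_6g-U),$$

*where $c_n=1+O_P(\delta_n^{\hat\gamma})$ is a scalar and $\|R_n\|_C=O_P(\varrho_n^{1+\hat\gamma}+\iota_n)$. The matrix $G\succeq C_1I$ is independent of block 6. For each $\gamma\in[0,1]$, we have $P(\hat\gamma\ge\gamma-1/\log n)\to1$ uniformly over $\mathcal P_\gamma$.*

**Theorem 3.7.** *Let $\hat\varepsilon=\varepsilon_n(\hat\gamma)$ and $\hat\varepsilon^*=\varepsilon_n^*(\hat\gamma)$. Uniformly over $P\in\mathcal P_0$ and over nonzero continuous linear functionals $\ell$,*

$$|\ell(\tilde\beta_{\hat\varepsilon})-\ell(\beta_0)|=O_P\{\omega_\ell(\hat\varepsilon)\},\qquad \|\tilde\beta_{\hat\varepsilon^*}-\beta_0\|_\infty=O_P\{(\hat\varepsilon^*)^{(r-1)/\kappa}\}.$$

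*Uniformly over $\mathcal P_\gamma$, with probability tending to one, $\hat\varepsilon\le2\varepsilon_n(\gamma)$ and $\hat\varepsilon^*\le2\varepsilon_n^*(\gamma)$.*

Theorems 3.5 and 3.7 identify both minimax rates, with no logarithmic gap.

The bounds in Theorem 3.7 are also observable. For each $\alpha\in(0,1)$, there is a constant $K_\alpha$, depending only on $\alpha$ and the constants of the class, such that

$$\ell(\tilde\beta_{\hat\varepsilon})\pm K_\alpha\omega_\ell(\hat\varepsilon)\qquad\text{and}\qquad\tilde\beta_{\hat\varepsilon^*}\pm K_\alpha(\hat\varepsilon^*)^{(r-1)/\kappa}$$

have asymptotic coverage at least $1-\alpha$, uniformly over the largest class $\mathcal P_0$. Their widths are at most of the minimax order on every $\mathcal P_\gamma$. This adaptation concerns the smoothness of the density. It does not conflict with the impossibility results of Low (1997), which concern the smoothness of the function being estimated.

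**Corollary 3.8.** *If $\gamma<1/(2\kappa)$, no nonzero continuous linear functional is uniformly root-$n$ estimable over $\mathcal P_\gamma$. If $\gamma\ge1/(2\kappa)$, every smooth functional is. If $\gamma>1/(2\kappa)$ and $\ell$ is a fixed smooth functional, then*

$$\sqrt N\{\ell(\tilde\beta)-\ell(\beta_0)\}/\hat\sigma\to N(0,1)$$

*in distribution, uniformly over $\mathcal P_\gamma$, where $\hat\sigma^2$ is the sample variance of $\ell([G^{-1}g])$ in block 6.*

### 3.5. Proofs of results on rates of convergence

**Proof of Theorem 3.5.** It suffices to treat the two terms of each rate separately. We begin with $\varrho_n^{1+\gamma}$. The idea is to add to the slope a random component that is too small to detect. Acting through a bump in the density, it cancels the effect of a fixed component on which $\ell$ is large.

Let $c_1,c_2>0$ be small, and put $\varrho=c_1\varrho_n$. Choose $\beta_1$ such that

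$$\|\beta_1\|_{\mathcal H}\le B/2,\qquad 0<v:=\|\beta_1\|_C\le c_2\varrho^{1+\gamma},\qquad \ell(\beta_1)\ge c'\omega_\ell(\varrho_n^{1+\gamma}),$$

where $c'>0$ depends on $c_1$ and $c_2$. Set $\zeta=\langle X,\beta_1\rangle/v$.

Consider the subspace of $V_{p_1+2}$ on which $\ell$ vanishes and which is $C$-orthogonal to $\beta_1$. Its dimension is at least $p_1$. Draw $\beta_2$ uniformly from its sphere $\|\beta_2\|_C=\varrho$. By Lemma 3.1(i), $\|\beta_2\|_{\mathcal H}\le B/2$ if $c_1$ is small. For each $\beta_2$, the variables $\zeta$ and $Z=\langle X,\beta_2\rangle/\varrho$ are independent standard normals.

*The null law.* Let $\psi(y)=(1-|y-1|)_+$, $\Psi(y)=\int_0^y\psi$ and $l_n=3\sqrt{\log n}$. Define

$$H(\zeta)=\frac{C_1v|\zeta|}{\varrho^{1+\gamma}E_Z\Psi(Z-v|\zeta|/\varrho)}\,I(|\zeta|\le l_n).$$

Since $E\Psi(Z-y)\gtrsim e^{-y^2}$ for $y\ge0$,

$$0\le H(\zeta)\lesssim c_2|\zeta|e^{c_2^2\zeta^2}I(|\zeta|\le l_n). \tag{18}$$

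For small $c_2$, it follows that $E(C_1+H)^4\le C_3^4$ and $\varrho\sup H\to0$.

Choose $w_0>C_2$ with $C_1w_0<\min(\tau,1-\tau)$. Under $P_0$, let $Y$ given $X$ have density

$$C_1+H(\zeta)\varrho^\gamma\psi(-\operatorname{sgn}(\zeta)y/\varrho),\qquad |y|\le w_0.$$

Place the remaining mass at $\pm2w_0$ so that $P_0(Y\le0|X)=\tau$. The two masses $\pi_\pm(\zeta)$ are bounded away from zero. The law $P_0$ belongs to $\mathcal P_\gamma$, with slope zero and $L=C_1+H$. For $|y|\le w_0$, the difference $P_0(Y\le y|X)-\tau$ equals

$$\Xi(\zeta,y)=C_1y-\operatorname{sgn}(\zeta)H(\zeta)\varrho^{1+\gamma}\Psi(-\operatorname{sgn}(\zeta)y/\varrho).$$

We use this formula to define $\Xi$ for all $y$. The choice of $H$ ensures that

$$E_Z\,\Xi(\zeta,v\zeta+\varrho Z)=0\qquad\text{for }|\zeta|\le l_n. \tag{19}$$

*The alternatives.* Let $\mathcal E=\{|\zeta|\le l_n,\ |Z|\le l_n\}$ and $D=\Xi(\zeta,v\zeta+\varrho Z)I(\mathcal E)$. The variable $D$ tends to zero uniformly. Obtain $P'_{\beta_2}$ from $P_0$ by moving the signed conditional mass $D$ from the left atom to the right atom. On $\mathcal E$, the conditional $\tau$-quantile is then $v\zeta+\varrho Z=\langle X,\beta_1+\beta_2\rangle$, and its $C_2$-neighborhood lies in $[-w_0,w_0]$.

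Off $\mathcal E$, shift the conditional law by $v\zeta+\varrho Z$. This produces a law $P_{\beta_2}\in\mathcal P_\gamma$ with slope $\beta_1+\beta_2$. Since $nP(\mathcal E^c)\to0$, the $n$-fold products of $P_{\beta_2}$ and $P'_{\beta_2}$ differ by $o(1)$ in total variation.

*The distance.* Take two values $\beta_2,\bar\beta_2$, with corresponding variables $(Z,D)$ and $(\bar Z,\bar D)$. Let $\rho$ be the correlation of $Z$ and $\bar Z$. Then

$$E_0\Big(\frac{dP'_{\beta_2}}{dP_0}\frac{dP'_{\bar\beta_2}}{dP_0}\Big)=1+E\{D\bar D(\pi_-^{-1}+\pi_+^{-1})\}.$$

By (19) and the Gaussian tail bound, $|E(D|\zeta)|\lesssim n^{-4}$. A Hermite expansion in $Z$ gives $|\operatorname{Cov}(D,\bar D|\zeta)|\le|\rho|E(D^2|\zeta)$. Also $ED^2\lesssim\varrho^2$, because $|\Xi(\zeta,y)|\le(C_1+H)|y|$. Hence, for a constant $c_3$, the chi-square divergence of the mixture of the laws $(P'_{\beta_2})^n$ from $P_0^n$ satisfies

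$$1+\chi^2\le E\exp\{c_3n\varrho^2|\rho|+o(1)\}.$$

Here $\rho$ is the inner product of two independent uniform unit vectors in dimension at least $p_1$. Thus $\sqrt{p_1}\rho$ is sub-Gaussian with an absolute constant. Since $n\varrho^2\le c_1^2\sqrt{p_1}$, a small $c_1$ gives $\chi^2\le1/9$, and so the total variation distance is at most $1/6$.

The functional equals $0$ under $P_0$ and $\ell(\beta_1)$ under every alternative. By Le Cam's inequality, any estimator errs by at least $\ell(\beta_1)/2$ with probability at least $5/12-o(1)$ under one of these laws.

*The remaining terms.* Repeat the construction with $H=0$ and $\beta_2=0$. Each $\beta_1$ of sufficiently small norm then gives an alternative whose chi-square divergence per observation from a common null is $O(\|\beta_1\|_C^2)$, before the negligible change off $\mathcal E$. Taking $\|\beta_1\|_C\le c_2n^{-1/2}$ gives the bound $\omega_\ell(n^{-1/2})$.

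For the supremum norm, evaluation at an interior point gives the term $\varrho_n^{(1+\gamma)(r-1)/\kappa}$. Finally, take order $h^{-2}$ disjoint bumps from Lemma 3.1(iii), with $h=(\log n/n)^{1/(2\kappa)}$, and multiply them by a small constant. Their Kullback–Leibler divergences from the null, for $n$ observations, are at most a small multiple of $\log(h^{-2})$. Their mutual distances in the supremum norm have order $h^{r-1}$. Fano's inequality completes the proof (see Chapter 2 of Tsybakov, 2009, for both inequalities). □

**Proof of Theorem 3.6.** Let $F_W(\cdot|X)$ be the conditional distribution function of $W$. Assumption 3 implies that

$$|F_W(w|X)-\tau|\le\{L(X)+C_2^{-1}\}|w|\qquad\text{for all }w. \tag{20}$$

We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose that a class has envelope $\bar F$, uniform covering numbers at most $(c/\epsilon)^v$ relative to $\bar F$, and second moments at most $\sigma^2\le\|\bar F\|_2^2$. Then the expected supremum of its centered sample averages is bounded by a constant times

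$$\sigma\sqrt{v\Lambda/N}+v\Lambda\big\|\max_{i\le N}\bar F_i\big\|_2/N,\qquad \Lambda=\log(c\|\bar F\|_2/\sigma).$$

Our classes consist of products of two factors. The first is a unit linear form in a $d$-dimensional Gaussian vector with bounded covariance. The second is a half-space indicator in $O(d)$ dimensions minus a fixed bounded function. Thus $v\lesssim d$, and the length of the Gaussian vector is an envelope. For $\log n\le d\le n$ and $\sigma\ge1/n$, the bound is of order

$$\sigma\sqrt{d\log n/n}+d^{3/2}\log n/n. \tag{21}$$

*The pilot.* Let $S(b)=E[z\{\tau-I(Y\le b^\top z)\}]$, and let $b_*$ and $\hat b$ be the coefficient vectors of $\Pi_{p_0}\beta_0$ and $\hat\beta$. By (20) and Lemma 3.1, $|S(b_*)|\lesssim p_0^{-\kappa/2}$. Applying (21) with $d=p_0$ and $\sigma\asymp1$, and using the minimizing property, we get $|S(\hat b)|=o_P(\delta_n)$.

For a unit vector $v$, the function $\lambda\mapsto v^\top\{S(b_*)-S(b_*+\lambda v)\}$ is nondecreasing. For $\lambda>0$, it is at least

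$$C_1\lambda E\big[(v^\top z)^2I\{|\langle X,\Pi_{p_0}\beta_0-\beta_0\rangle|+\lambda|v^\top z|\le C_2\}\big].$$

This is $\gtrsim\lambda$ for $\lambda\le\delta_n$. Hence $\|\hat\beta-\beta_0\|_C=o_P(\delta_n)$.

Given block 1, the covariance $\Gamma$ of $\mathbf x$ satisfies $\|\Gamma-I\|\lesssim\sqrt{p/n}$ with probability tending to one, by the usual bound for Gaussian sample covariance matrices. Define $b_0$ by $[b_0]=\Pi_p\beta_0-\hat\beta$. From now on we condition on block 1. We work on the event, of probability tending to one, that this covariance bound holds and that $|b_0|$ and $\|\hat\beta-\beta_0\|_C$ are at most $\delta_n$.

*The score map.* Suppose that $P\in\mathcal P_\gamma$. Extend $f(\cdot|X)$ beyond $[-C_2,C_2]$ by its endpoint values, and call the extension $\bar f$. Write $\mathbf x=\Gamma^{1/2}x$, and set

$$f_*(x,y)=E\{\bar f(\langle X,\hat\beta-\beta_0\rangle+y\,|X)\mid x\}.$$

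By Jensen's inequality, $f_*\in\mathcal F_\gamma$. Gaussian tail bounds give, uniformly over $|b|\le\delta_n$,

$$EM_n(b)=\Gamma^{1/2}M_{f_*}(\Gamma^{1/2}b)+o(1/n)=M_{f_*}(b)+O(\delta_n\sqrt{p/n}).$$

By (20), the bound (21) applies to $M_n-EM_n$ with $d=p$ and $\sigma^2\asymp\delta_n$. Again by (20), $|EM_n(b_0)-U|\lesssim p^{-\kappa/2}$.

Since $\kappa>3$, the quantities $p\delta_n$, $p^3/n$ and $np^{-\kappa}$ tend to zero polynomially. All the errors just listed are therefore $o_P(\iota_n)$. Thus $f_*$ satisfies (4) with probability tending to one. The classes $\mathcal F_\gamma$ are nested, so the claim about $\hat\gamma$ follows. With $M=M_{\hat f}$, we also have, with probability tending to one,

$$|M^{-1}(U)-b_0|\lesssim\iota_n,\qquad |U|\lesssim\delta_n. \tag{22}$$

We now condition on block 2 as well, and assume (22).

*The centering.* Put $\theta_i=U-u_i$ and $\lambda=\delta_nN^{-1/2}$. We have $\|\operatorname{Cov}(g)\|\lesssim1$, $A\succeq0$ and $\|A\|_F\le1$. Hence (5) gives

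$$E(|\theta_i|^2\mid u_{i-1})\le|\theta_{i-1}|^2-\lambda\theta_{i-1}^\top A(u_{i-1})\theta_{i-1}+O(\lambda^2).$$

Summing over $i$, we find that $\theta=U-u$ satisfies

$$E|\theta|^2\lesssim\delta_n^2,\qquad E\{\theta^\top A(u)\theta\}\lesssim\delta_n/\sqrt n.$$

Now $\delta_n/\sqrt n=n^{-1+1/(2\kappa+2)}\log n$, whereas $\varrho_n^2=n^{-1+1/(2\kappa+1)}$. Therefore the quantity $\eta$ in Theorem 3.4 is $o_P(\varrho_n)$.

*The length.* We first show that $|\theta-Q\theta|=O_P(\varrho_n)$. This is immediate if $|\theta|\le\varrho_n$. Since $\delta_n=o(p_1\varrho_n)$, we may otherwise assume that $\varrho_n<|\theta|\le p_1\varrho_n\le1$. By (14) and (22), $\theta$ is then within $O(\eta+\iota_n)$ of a bounded multiple of $b_0-m(u,|\theta|)$.

Both vectors in this difference are within $O(\varrho_n)$ of the range of $Q$. For $b_0$, this follows from Lemma 3.1(i), because $\hat\beta\in V_{p_1}$ and the Gram–Schmidt process preserves $V_{p_1}$. For $m(u,|\theta|)$, it follows from the Lipschitz property of $m$.

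Given $u$, the statistic in Step 4 has mean $|Q\theta|^2=|\theta|^2-|\theta-Q\theta|^2$ and variance $O(|\theta|^2/n+p_1/n^2)$. Since $\sqrt{p_1}/n\asymp\varrho_n^2$, we conclude that

$$\big|q^2-|\theta|^2\big|=O_P(\varrho_n^2).$$

In particular, $q=O_P(\delta_n)$ and $|\theta|=O_P(q)$.

*The inversion.* Since $q\ge\varrho_n$ and $\hat\gamma\le1$, (13) and (22) give

$$|\Phi_{u,q}(\theta)-b_0|=O_P(\varrho_n^{1+\hat\gamma}+\iota_n).$$

Moreover, $\mathbb P_6g-u=\theta+G\xi$, and (3) gives the identity

$$\Phi_{u,q}(\theta+G\xi)-\Phi_{u,q}(\theta)=\Big\{1-\frac{k^\top(G^{-1}\theta+\xi)}{a_2h}\Big\}\xi-\frac{k^\top\xi}{a_2h}G^{-1}\theta.$$

Let $c_n$ be the factor in braces. Block 6 is independent of $k$ and $G$, so $k^\top\xi=O_P(q^{\hat\gamma}n^{-1/2})$. It follows that $c_n=1+O_P(\delta_n^{\hat\gamma})$, and that the last term is $O_P(\delta_n^{\hat\gamma}n^{-1/2})$. This order is at most $\varrho_n^{1+\hat\gamma}$ when $\hat\gamma\le1/(2\kappa)$, and at most $\iota_n$ otherwise. Finally, $\|\beta_0-\Pi_p\beta_0\|_C=o(\iota_n)$. □

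**Proof of Theorem 3.7.** Let $\varepsilon$ be $\hat\varepsilon$ or $\hat\varepsilon^*$, and let $d=\lceil\varepsilon^{-2/\kappa}\rceil$. By Theorem 3.6,

$$\tilde\beta_\varepsilon-\beta_0=c_n\Pi_d[\xi]+\Pi_dR_n-(\beta_0-\Pi_d\beta_0).$$

The projection $\Pi_d$ is orthogonal for both $\|\cdot\|_{\mathcal H}$ and $\|\cdot\|_{-s}$. Lemma 3.1(i) and the definition of $\omega_\ell$ therefore give

$$|\ell(\Pi_d\beta)|\lesssim\varepsilon^{-1}\omega_\ell(\varepsilon)\|\beta\|_C,\qquad |\ell(\beta_0-\Pi_d\beta_0)|\lesssim\omega_\ell(\varepsilon). \tag{23}$$

These bounds control the last two terms. Given everything except block 6, the variable $\ell(\Pi_d[\xi])$ is centered, with standard deviation $O(n^{-1/2}\varepsilon^{-1}\omega_\ell(\varepsilon))$. This proves the first claim.

For point evaluations, Lemma 3.1(ii) lets us replace $\omega_\ell(\varepsilon)$ in (23) by $\varepsilon^{(r-1)/\kappa}$, uniformly over $\mathcal T$. Since $|v^\top g|\le|v^\top\mathbf x|$ for every $v$, the variable $(\Pi_d[\xi])(t)$ is conditionally sub-Gaussian with scale $O(n^{-1/2}\varepsilon^{(r-1)/\kappa-1})$. A union bound over a net of mesh $n^{-4}$ costs a factor $\sqrt{\log n}$, which the definition of $\hat\varepsilon^*$ absorbs. The space $\mathcal H$ embeds in the Hölder space of order $1/2$, and $\|\Pi_d[\xi]\|_{\mathcal H}=O_P(\sqrt n)$. The error between the points of the net is thus $O_P(n^{-3/2})$. This proves the second claim.

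The last claim follows from the bound on $\hat\gamma$, because $\varrho_n^{-1/\log n}\le2$. □

**Proof of Corollary 3.8.** We have $\varrho_n^{1+\gamma}=O(n^{-1/2})$ exactly when $\gamma\ge1/(2\kappa)$. Also, $\omega_\ell(\varepsilon)\ge\varepsilon\omega_\ell(1)$ for $\varepsilon\le1$. The first two assertions therefore follow from Theorems 3.5 and 3.7.

For the third, Theorem 3.6 gives $\ell(\tilde\beta)-\ell(\beta_0)=\{1+o_P(1)\}\ell([\xi])+o_P(n^{-1/2})$. Write $\ell([G^{-1}g])=v^\top g$. With probability tending to one, $|v|$ is bounded away from zero and infinity, and

$$\operatorname{Var}(v^\top g)\ge\min(\tau,1-\tau)^2v^\top\Gamma v-(v^\top U)^2$$

is bounded away from zero. The fourth moment of $v^\top g$ is bounded. The Berry–Esseen theorem and Chebyshev's inequality, applied to block 6 given the rest, finish the proof. □

## 4. Discussion

Under Assumptions 1–3, roughness of the conditional density can make local estimation harder than in mean regression, and the loss is governed by the rate of signal detection. The exact lower bound uses an unbounded envelope $L(X)$. If $L$ is required to be bounded by $C_3$, the upper bounds still apply. Replacing $c_2$ by $c_2/\sqrt{\log n}$ in (18) then gives the lower bounds with $\varrho_n^{1+\gamma}/\sqrt{\log n}$ in place of $\varrho_n^{1+\gamma}$. The exponents and the root-$n$ threshold are therefore unchanged.

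Several questions remain open. Gaussianity is used in an essential way in Lemma 3.2, and we do not know the rates under only the fourth-moment condition of Zhang et al. (2024). We have taken the intercept to be zero, and the estimator uses $r$, $s$, $C_1$ and $C_3$. Finally, the searches in (4) and Lemma 3.3 are not known to be computationally efficient, so a practical procedure attaining these rates is still to be found.
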